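# Proving Soundness of Search via Second Moments in Cooperative Partially Observable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Search at decision time is an effective way to strengthen a team of agents in games such as Hanabi. Because it ranks actions by noisy simulations, however, it can also replace a good action with a worse one. Lerer, Hu, Foerster, and Brown showed that for their SPARTA algorithms the resulting loss is at most $2T\Delta|\mathcal A|N^{-1/2}$. Here $T$ is the horizon, $\Delta$ the range of the return, $\mathcal A$ the action set, and $N$ the number of rollouts per step. Their argument rests on three lemmas about subgaussian random variables. In this paper we prove the same theorem with a single five-line calculation, whose only statistical input is the variance of a sample mean. The proof covers all three SPARTA variants, needs no lemmas, and lowers the constant from $2$ to $1/2$ under the original allocation of rollouts.

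## Introduction

Teammates who cannot share what they see usually agree on a plan before they start. Once play begins, one of them may find that another move looks better in simulation. She then needs some assurance that acting on finitely many simulations will not do the team much harm.

Lerer et al. (2020) gave such an assurance for SPARTA, a family of Monte Carlo (MC) search procedures that run on top of an agreed *blueprint* policy. They bound the loss at one step by twice the largest absolute estimation error. They then control this maximum through exponential moments, using Hoeffding's lemma, a lemma on averages of subgaussian variables, and a maximal inequality.

We show that none of these tools is needed. The estimation error of the blueprint action has mean zero, so only the error of the chosen action matters. The square of that error is one term in the sum of all the squared errors, and the expectation of this sum is a sum of variances. These two observations already give a bound stronger than the stated theorem.

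## Related Work

Improving a base policy by rollouts goes back at least to Tesauro and Galperin (1996) and Bertsekas and Castañón (1999). Bertsekas (2019) treats teams that optimize one agent at a time. SPARTA has been extended to learned beliefs (Hu et al. 2021), to search by fine-tuning (Fickinger et al. 2021), and to mirror descent search, which has an improvement guarantee of a different kind (Sokota et al. 2023). The only earlier proof of the SPARTA bound that we know of is the original one. We keep its device of switching from search to the blueprint at an intermediate time, which also underlies the performance difference lemma (Kakade and Langford 2002).

The statistics of a single noisy choice have a long history. The tendency of the chosen estimate to be too high is known as the optimizer's curse (Smith and Winkler 2006). Aven (1985) bounded the expected maximum of $n$ centered variables by $\big(\frac{n-1}{n}\sum_i \operatorname{Var}X_i\big)^{1/2}$, and line (7) of our proof is an easy, weaker form of this inequality. In a study of cross-validation, van Hasselt (2013, Conjecture 1) proposed a bound of the same form as our one-step estimate and proved it for two alternatives. The variance bound for a bounded variable is Popoviciu's inequality.

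We claim none of these ingredients as new, and we derive what we need directly. Our contribution is to show that they suffice for the SPARTA theorem.

## Background

The setting is that of Lerer et al. (2020): a Dec-POMDP with any number of agents and a finite action set $\mathcal A$. The trajectory $\tau_t$ records the states, actions, and rewards up to the state at time $t$. Each agent sees only her own action-observation history (AOH), which includes the past actions and rewards. A complete trajectory has return $R(\tau)=\sum_t\gamma^t r_t$, and $V_\pi$ is the expected return of a joint policy $\pi$. Steps are numbered $0,\dots,T-1$, and shorter games are padded with dummy steps.

The agents share a deterministic blueprint $\pi_b$. As in the SPARTA algorithms, each step is the turn of one agent, the *mover*, and only she may depart from the blueprint at that step.

Let $Q(\tau_t,a)$ be the expected return when play continues from $\tau_t$, the mover plays $a$, and every other remaining decision follows $\pi_b$. We include past rewards in $Q$ and in rollout scores. The mover has already observed these rewards, so including them does not affect her ranking of the actions.

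## Method

This section recalls the search procedure and states its guarantee.

### Search at a Single Step

The rollouts at step $t$ are driven by a seed $\omega_t$. Seeds are independent of each other and of the environment's randomness, and they may be shared among the agents. Let $I_t$ denote the mover's information before her rollouts: her identity, her AOH, and the earlier seeds. It determines her legal actions, her blueprint action $b$, and whether she searches. Her *belief* is the conditional distribution of $\tau_t$ given $I_t$, under the policy actually played.

A budget of $N$ rollouts is split evenly, so that each legal action receives a predetermined number of independent rollouts, at least $m=\lfloor N/|\mathcal A|\rfloor$. A rollout for $a$ draws a trajectory from the belief, plays $a$, and completes the game with $\pi_b$. Rollouts for different actions may share samples. The mover computes the average return $\hat q(a)$ of each action and plays a maximizer $\hat a$. If she does not search, she plays $\hat a=b$.

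### Single-Agent, Multi-Agent, and Retrospective Search

Once the earlier seeds are fixed, each earlier move is a deterministic function of the AOH of the agent who made it. A mover who knows these functions for her teammates can compute her belief exactly by Bayes' rule. The three SPARTA variants are three ways of making sure that she knows them.

- In *single-agent search*, her teammates always follow the blueprint.
- In *multi-agent search*, she reproduces their searches from the shared seeds.
- With *retrospective belief updates*, she may postpone reproducing them, and she follows the blueprint until she has caught up.

In each variant, therefore, every step has the form described above. We write $\pi_s$ for the resulting joint policy.

### Soundness and Convergence Bound for Search

Informally, the theorem says that search falls behind the blueprint by at most $O(N^{-1/2})$ per step.

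**Theorem 1.** *Suppose that a Dec-POMDP lasts at most $T$ steps and that all its returns lie in an interval of length $\Delta$. Let $\pi_s$ be any SPARTA variant with blueprint $\pi_b$ and $N\ge|\mathcal A|$ rollouts per step, and let $m=\lfloor N/|\mathcal A|\rfloor$. Then*

$$
V_{\pi_s}-V_{\pi_b}\;\ge\;-\frac{T\Delta}{2}\sqrt{\frac{|\mathcal A|}{m}}\;\ge\;-2T\Delta|\mathcal A|N^{-1/2}. \tag{1}
$$

The outer inequality is Theorem 1 of Lerer et al. (2020). The condition $N\ge|\mathcal A|$ only ensures that every action can be sampled. For smaller $N$ the outer inequality holds for any policy, since no policy can lose more than $\Delta$. The Appendix contains the full proof.

## Results

**The constant.** Lerer et al. give each action $m=N/|\mathcal A|$ rollouts. In that case (1) bounds the loss by

$$
\tfrac12\,T\Delta|\mathcal A|N^{-1/2}, \tag{2}
$$

one quarter of their stated bound. Before its final simplification, their argument yields $T\Delta\sqrt{2|\mathcal A|\log(2|\mathcal A|)/N}$. That intermediate estimate is better than (2) when $|\mathcal A|\ge34$. It is worse when $|\mathcal A|\le33$, which includes the 20 actions of two-player Hanabi.

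**Implementation heuristics.** The SPARTA experiments add two heuristics to the procedure analyzed in the theorem. The first keeps the blueprint action unless another action beats it by a threshold. Theorem 1 covers this heuristic, because the proof needs only $\hat q(\hat a)\ge\hat q(b)$ from the choice of action.

The second stops sampling an action that trails by two estimated standard deviations after 100 rollouts. Neither proof covers it, and the bound can fail under it. Consider a one-step game in which the blueprint action pays $25$ with probability $0.01$ and $0$ otherwise, while the only other action always pays $0.1$. With probability $0.99^{100}>1/3$, the first 100 blueprint rollouts all return $0$ and the better action is discarded. The expected loss then exceeds $0.05$ however large $N$ is.

## Conclusions

We gave a short proof that SPARTA loses little relative to its blueprint. A variance calculation replaces the three subgaussian lemmas of the original argument and also improves the stated constant. Like the original, our proof relies on exact beliefs and on rollout counts that are fixed before sampling. Equally simple guarantees for learned beliefs, or for a safe adaptive allocation of rollouts, would be a useful next step.

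## References

Aven, T. 1985. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables. *Journal of Applied Probability* 22(3):723–728.

Bertsekas, D. P. 2019. Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120.

Bertsekas, D. P., and Castañón, D. A. 1999. Rollout algorithms for stochastic scheduling problems. *Journal of Heuristics* 5(1):89–108.

Fickinger, A.; Hu, H.; Amos, B.; Russell, S.; and Brown, N. 2021. Scalable online planning via reinforcement learning fine-tuning. arXiv:2109.15316.

Hu, H.; Lerer, A.; Brown, N.; and Foerster, J. 2021. Learned belief search: Efficiently improving policies in partially observable settings. arXiv:2106.09086.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *ICML*.

Lerer, A.; Hu, H.; Foerster, J.; and Brown, N. 2020. Improving policies via search in cooperative partially observable games. In *AAAI*, 7187–7194. arXiv:1912.02318.

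Smith, J. E., and Winkler, R. L. 2006. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science* 52(3):311–322.

Sokota, S.; Farina, G.; Wu, D. J.; Hu, H.; Wang, K. A.; Kolter, J. Z.; and Brown, N. 2023. The update-equivalence framework for decision-time planning. arXiv:2304.13138.

Tesauro, G., and Galperin, G. R. 1996. On-line policy improvement using Monte-Carlo search. In *NIPS*.

van Hasselt, H. 2013. Estimating the maximum expected value: An analysis of (nested) cross validation and the maximum sample average. arXiv:1302.7175.

## Appendix: Proof of Main Theorem

**Theorem 1 (restated).** *If the game lasts at most $T$ steps, its returns lie in an interval of length $\Delta$, and $m=\lfloor N/|\mathcal A|\rfloor\ge1$, then every SPARTA variant satisfies*

$$
V_{\pi_s}-V_{\pi_b}\;\ge\;-\frac{T\Delta}{2}\sqrt{\frac{|\mathcal A|}{m}}\;\ge\;-2T\Delta|\mathcal A|N^{-1/2}.
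$$

*Proof.* Fix a step $t$, and take all expectations under $\pi_s$. Let $q(a)=\mathbb E[Q(\tau_t,a)\mid I_t]$, and let $e(a)=\hat q(a)-q(a)$ be the estimation error. If the mover does not search, put $\hat q=q$. For illegal actions, put $e(a)=0$.

Given $I_t$, the rollouts for $a$ are independent with mean $q(a)$. Each lies within $\Delta/2$ of the midpoint of the return interval, so its variance is at most $\Delta^2/4$. Hence

$$
\mathbb E[e(a)\mid I_t]=0,\qquad \mathbb E[e(a)^2]\le\frac{\Delta^2}{4m}. \tag{3}
$$

Let $V_t$ be the expected return of following $\pi_s$ before step $t$ and $\pi_b$ from step $t$ on. Then

$$
\begin{align}
V_t-V_{t+1}
&=\mathbb E\big[q(b)-q(\hat a)\big] \tag{4}\\
&\le\mathbb E\big[e(\hat a)-e(b)\big] \tag{5}\\
&=\mathbb E\big[e(\hat a)\big] \tag{6}\\
&\le\Big(\sum_{a\in\mathcal A}\mathbb E\big[e(a)^2\big]\Big)^{1/2} \tag{7}\\
&\le\frac{\Delta}{2}\sqrt{\frac{|\mathcal A|}{m}}. \tag{8}
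\end{align}
$$

- **Line (4).** Both policies reach $\tau_t$ by $\pi_s$ and follow $\pi_b$ after step $t$, so $V_t-V_{t+1}=\mathbb E[Q(\tau_t,b)-Q(\tau_t,\hat a)]$. Now condition on $(I_t,\omega_t)$. This fixes $b$ and $\hat a$, and it turns $Q$ into $q$ because $\omega_t$ is independent of $(\tau_t,I_t)$.
- **Line (5)** is the inequality $\hat q(b)\le\hat q(\hat a)$, rearranged.
- **Line (6)** is the first part of (3), since $I_t$ determines $b$.
- **Line (7)** uses $(\mathbb E X)^2\le\mathbb E[X^2]$ and $e(\hat a)^2\le\sum_a e(a)^2$.
- **Line (8)** is the second part of (3).

Sum over $t=0,\dots,T-1$. The left side telescopes to $V_0-V_T=V_{\pi_b}-V_{\pi_s}$, which gives the first inequality of the theorem. The second follows from $m\ge N/(2|\mathcal A|)$. ∎
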